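# Sharp Bounds on the Output Weights of One-Hidden-Layer Clifford Networks with Activation x/(1+|x|)

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks over a Euclidean Clifford algebra, with one hidden layer and activation $x/(1+|x|)$, are known to be universal approximators. This paper determines, in every signature, how large their output weights must be to approximate a plane wave $\cos\langle\omega,x\rangle$ uniformly on the unit ball, to a fixed accuracy $\varepsilon\le1/4$. The least total modulus of these weights is given by a determinant formula, up to constant factors in its value and in $\omega$. The constants depend neither on the algebra nor on the number of inputs. The width and the inner weights are unrestricted.

For a wave of frequency $\tau$ along one coordinate of an algebra of dimension $d=2^n$, the answer is of order $(1+\Theta(\tau)/d)^d$, against $O(1+\tau)$ for real networks. It follows that one real ReLU neuron, at accuracy $d^{-2}$, requires total output weight $e^{\Omega(d)}$. Finally, the optimal Fourier weight in Barron's theorem with bounded output weights is found for each Clifford algebra.

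## 1 Introduction

The source paper [Src] (see also [Pea94]) carries the complex activation function of [GK92] over to Clifford algebras. It proves universal approximation for the Euclidean algebras, and leaves open whether Clifford networks represent functions more efficiently than real ones.

For real networks the standard quantitative theorem is that of Barron [Bar93]. It rests on the fact that $\cos\langle\omega,x\rangle$ can be approximated on the unit ball with output weights of total modulus $O(1+|\omega|)$, in any dimension. This paper finds the corresponding quantity for the networks of [Src]. A $d\times d$ Gram matrix $\Gamma(\omega)$ is attached to the frequency. At fixed accuracy the cost is
$$D(\omega)=\inf_{k>0}\,e^{k}\det\bigl(I+\Gamma(\omega)/k\bigr)^{1/2},$$
up to constant factors inside and outside $D$. Along a coordinate direction this grows exponentially in $|\omega|$ until $|\omega|$ reaches $d$, and like $|\omega|^d$ afterwards. By contrast, each component of a Clifford network can be approximated by real networks with no increase in total output weight.

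Later work on hypercomplex networks has extended the density theorem [VVV24]. For complex networks the universal activations are known [Voi20], as are optimal rates in the number of neurons on smoothness classes [GV23, GSSV24]. These results do not bound the output weights from below. A separation in favour of complex networks, with a different activation, is given in [ZGZ21].

The closest results concern radial functions. Meyer's description of the bump algebra [Mey92] shows that absolutely convergent sums of isotropic Gaussians on $\mathbb R^d$ require $d$ derivatives. This already suggests the order $|\omega|^d$ for the complex numbers and the quaternions. Related upper bounds appear in [KKS09], and [PU23] treats radial nonlinearities composed with matrices having orthonormal rows. Single neurons are known to be hard to approximate when the inner weights are random [YS19, GMMM19]. Here the inner weights are chosen freely, they may be ill conditioned or zero divisors, and both bounds are uniform in the dimension.

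## 2 Clifford algebras and modules

Let $\mathcal A=\mathbb R_{p,q}$, with $n=p+q$, dimension $d=2^n$ and standard basis $(e_A)$. The components of $x$ are $[x]_A$, and $[x]_0$ is its scalar part. As in [Src], the norm comes from the inner product making this basis orthonormal. Both are extended to $\mathcal A^N$.

The letters $c,C$ denote positive absolute constants, which may change from line to line, and $c_d,C_d$ depend only on $d$. The complex unit $i$ lies outside $\mathcal A$ and commutes with it.

Multiplication by $e_A$ on either side permutes the basis up to sign. Let $x\mapsto x^*$ be the linear isometry with $e_A^*=e_A^{-1}$. Left multiplication $L_x$ then has transpose $L_{x^*}$, and likewise on the right.

A *module map* is a real linear map commuting with all right multiplications. The module maps $\mathcal A^N\to\mathcal A$ are exactly the maps $x\mapsto\sum y_lx_l$. Products and transposes of module maps are module maps, and so are functions of symmetric module maps. A module map $G:\mathcal A\to\mathcal A$ satisfies $\langle e_A,Ge_A\rangle=\langle1,G1\rangle$, and hence
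$$\operatorname{tr}G=d\,\langle1,G1\rangle.\tag{1}$$

**Definition 1** For $\omega\in\mathcal A^N$ let
$$\Gamma(\omega)=\frac1d\bigl(\langle\omega e_A,\omega e_B\rangle\bigr)_{A,B},\qquad D(\omega)=\inf_{k>0}e^k\det\bigl(I+\Gamma(\omega)/k\bigr)^{1/2}.$$
The eigenvalues of $\Gamma$ are written $\lambda_j$. Their sum is $|\omega|^2$.

Call $w\in\mathcal A$ *positive* if $L_w$ is symmetric and positive semidefinite. Then $\Gamma(w)=L_w^2/d$, and (1) gives
$$\langle w,Gw\rangle=\operatorname{tr}\bigl(G\,\Gamma(w)\bigr)\quad\text{for every module map }G.\tag{2}$$
This identity is the source of the lower bound. It means that a Clifford weight cannot act strongly on one direction without acting on many others.

The module map $z\mapsto\omega z$ has a polar decomposition $JL_w$, with $w$ positive and $J$ a module map of norm at most one. Thus
$$Jw=\omega,\qquad J^\top\omega=w,\qquad\Gamma(w)=\Gamma(\omega).\tag{3}$$

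**Lemma 1** *With $\mu=2^{\lfloor n/2\rfloor}$,*
$$(1+|\omega|/\mu)^\mu\le D(\omega)\le(1+4|\omega|/d)^d.$$
*If $\Gamma(\omega)$ is a multiple of $I$, the lower bound holds with $\mu=d$.*

**Proof:** Let $\tau=|\omega|>0$. The eigenspaces of $\Gamma$ are right ideals. They have dimension at least $2^{\lfloor n/2\rfloor}$, since $\mathcal A\otimes\mathbb C$ is a sum of matrix algebras of that size. So $\lambda_j\le\tau^2/\mu$ in both cases, and concavity of the logarithm gives
$$(1+\tau^2/(\mu k))^\mu\le\det(I+\Gamma/k)\le(1+\tau^2/(dk))^d.$$
The lower bound follows from $e^{2k/\mu}\ge1+k/\mu$ and the Cauchy–Schwarz inequality. For the upper bound take $k=\min(\tau,d)$. ∎

The matrix $\Gamma$ is a multiple of $I$ for $\omega=\tau e_A$, and for every $\omega$ over the real numbers, the complex numbers and the quaternions.

## 3 Clifford networks

A network with $N$ inputs and $K$ hidden neurons is a function
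$$\Phi(x)=\sum_{j=1}^K\alpha_jf\Bigl(\sum_{l=1}^Ny_{lj}x_l+\theta_j\Bigr),\qquad f(z)=\frac z{1+|z|},$$
with all parameters in $\mathcal A$.

**Definition 2** The *mass* of the network is $\sum_j|\alpha_j|$. For $F:\mathcal A^N\to\mathcal A$, let $W_\varepsilon(F)$ be the infimum of the masses of networks, of any width, with $\sup_{|x|\le1}|F-\Phi|\le\varepsilon$. For $F=\cos\langle\omega,\cdot\rangle$ it is written $W_\varepsilon(\omega)$.

Integrals of neurons with integrable output weights may also be used. Their Riemann sums converge uniformly on the ball and have no larger mass.

Composing a network with $B^\top$ shows that
$$W_\varepsilon(B\omega)\le W_\varepsilon(\omega)\quad\text{for every module map with }\|B\|\le1.\tag{4}$$
By (3) and (4), it is enough to treat $N=1$ and a positive frequency $w$.

### 3.1 The activation function

Following Schoenberg [Sch38], $f$ can be written as a scale mixture of Gaussians. Insert the classical formula
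$$e^{-sr}=\int_0^\infty s(2\pi t^3)^{-1/2}e^{-s^2/(2t)}e^{-tr^2/2}\,dt$$
into $(1+r)^{-1}=\int_0^\infty e^{-s-sr}ds$. This gives
$$f(z)=\int_0^\infty ze^{-t|z|^2/2}\nu(t)\,dt,\qquad0\le\nu(t)\le(2\pi t)^{-1/2},\tag{5}$$
where $\nu(t)=(2\pi t)^{-1/2}\int_0^\infty ve^{-v\sqrt t-v^2/2}dv$.

An approximate converse follows from Stieltjes inversion and the standard Gaussian-damped sinc kernel.

**Lemma 2** *For $m,U\ge1$ there is a real function $\beta$ with $\|\beta\|_1\le e^{C(m+U)}$ such that, for all $z\in\mathcal A$,*
$$\Bigl|ze^{-|z|^2/2}-\int_{\mathbb R}\beta(t)f(e^{-t}z)\,dt\Bigr|\le e^{Cm-U/2}\bigl(1+|z|/\sqrt m\bigr)^{-m}.$$

**Proof:** Put $|z|=e^s$, $\phi(s)=\exp(s-e^{2s}/2)$ and $\ell(s)=1/(1+e^{-s})$. The left side is $|\phi(s)-\beta*\ell(s)|$. Define
$$\phi_1=\phi*\frac{e^{-ms^2}\sin Us}{\pi s},\qquad\beta(s)=\frac{\phi_1(s+i\pi)-\phi_1(s-i\pi)}{2\pi i}.$$
Then $\beta$ is real and $\|\beta\|_1\le Ce^{\pi^2m+\pi U}$. The Fourier transforms of $\beta$ and $\ell'$ are $(i/\pi)\sinh(\pi\xi)\hat\phi_1(\xi)$ and $\pi\xi/\sinh(\pi\xi)$. So $\beta*\ell$ and $\phi_1$ have the same derivative. Both vanish at $-\infty$, so they are equal.

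In the convolution defining $\phi_1$, split the sine into exponentials and move their contours to $\operatorname{Im}t=\pm1/2$. The pole at $0$ contributes $\phi(s)$, so
$$|\phi_1(s)-\phi(s)|\le Ce^{m/4-U/2}\int_{\mathbb R}|\phi(s-t+i/2)|\,e^{-mt^2}dt.$$
With $r=e^{s-t}$,
$$|\phi(s-t+i/2)|\le re^{-r^2/4}\le e^{Cm}(1+r/\sqrt m)^{-m}\le e^{Cm+m|t|}(1+e^s/\sqrt m)^{-m}.$$
Integration in $t$ finishes the proof. ∎

## 4 Relation to real valued networks

The first part of the next theorem shows that Clifford networks gain nothing in mass over real ones, component by component. The second shows why mass, and not width alone, is the quantity to bound.

**Theorem 1**

(a) *Each component of a Clifford network of mass $W$ is a uniform limit, on the ball, of real one-hidden-layer networks with activation $\frac2\pi\arctan$ and mass at most $W$.*

(b) *Each real polynomial of degree $k$ in $\langle\omega,x\rangle$ is a uniform limit, on the ball, of Clifford networks with $k+1$ neurons.*

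**Proof:** (a) Take independent variables: $g$ standard Gaussian in $\mathcal A$, $v>0$ with density $ve^{-v^2/2}$, and $\gamma,\gamma'$ standard real Gaussians. Gaussian integration by parts, and the fact that $\gamma'/\gamma$ is Cauchy, give
$$\sqrt{\tfrac2\pi}\;\mathbb E\Bigl[g\arctan\frac{\langle g,z\rangle}v\Bigr]=z\,\mathbb E\frac{\gamma^2}{\gamma^2+|z|^2\gamma'^2}=f(z).$$
Now $[\alpha f]_A=\langle\alpha^*e_A,f\rangle$, and $\sqrt{\pi/2}\;\mathbb E|\langle\alpha^*e_A,g\rangle|=|\alpha|$.

(b) Let $Q$ be the polynomial and $z=\sum\omega_l^*x_l$, so that $[z]_0=\langle\omega,x\rangle$. For real $s>0$ put $r=|z+s|$. By partial fractions in $r$, the function
$$\frac{z+s}s\,Q(r-s)\prod_{j=1}^{k+1}\frac{js+s}{js+r}$$
is a real combination of the neurons $f((z+s)/(js))=(z+s)/(js+r)$. It tends uniformly to $Q([z]_0)$ as $s\to\infty$. ∎

## 5 Test measures

The density proof in [Src] argues that no nonzero measure annihilates every neuron. A lower bound on mass needs a measure that nearly does so, while still detecting the wave.

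Fix a positive $w$, a vector $h$ and a probability measure $\psi$ on $\mathcal A$. Put
$$\Lambda(F)=\frac14\int e^{-i\langle w,x\rangle}\bigl[2F(x)-F(x+2h)-F(x-2h)\bigr]_0\,d\psi(x).$$
This functional sends $e^{i\langle\xi,x\rangle}$ to $\sin^2\langle\xi,h\rangle\,\hat\psi(\xi-w)$, where $\hat\psi$ is the characteristic function of $\psi$.

Let $F=\alpha f(Lx+\theta)$ be a neuron with $|\alpha|=1$. Write $L_t=\sqrt t\,L$ and $\xi=L_t^\top g$, with $g$ standard Gaussian in $\mathcal A$. Since $ze^{-t|z|^2/2}=t^{-1/2}\mathbb E[g\sin(\sqrt t\langle g,z\rangle)]$, equation (5) gives
$$|\Lambda(F)|\le\int_0^\infty\mathbb E\Bigl[|\langle\alpha^*,g\rangle|\,\sin^2\langle\xi,h\rangle\,|\hat\psi(\xi-w)|\Bigr]\frac{dt}t.\tag{6}$$

For a positive semidefinite $\Sigma$, put $|\eta|_\Sigma^2=\langle\eta,\Sigma\eta\rangle$. Let $\mathcal I(\Sigma)$ be the right side of (6) with $|\hat\psi(\eta)|$ replaced by $e^{-|\eta|_\Sigma^2/2}$. Define
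$$\Delta(t)=\det(I+L_t\Sigma L_t^\top)^{-1/2},\qquad a(t)=\min_g\bigl(|g|^2+|L_t^\top g-w|_\Sigma^2\bigr).\tag{7}$$

**Lemma 3** *Suppose $hh^\top\le\kappa\Sigma$ with $\kappa\ge1$. If $\varphi\ge0$ is measurable and $e^{-a(t)/4}\le\varphi(\Delta(t))$ for all $t$, then $\mathcal I(\Sigma)\le C\kappa\int_0^1\varphi$.*

**Proof:** Multiply the density of $g$ by $e^{-|\xi-w|_\Sigma^2/2}$. The result is $\Delta e^{-a/2}$ times a Gaussian density, whose covariance is at most $I$ and whose mean has norm at most $\sqrt a$.

Let $m=\|L\Sigma L^\top\|$. Then $|Lh|^2\le\kappa m$ and $\sin^2\langle\xi,h\rangle\le\min(1,t\langle g,Lh\rangle^2)$. So the expectation is at most
$$C\kappa\min(1,tm)\,\Delta\,(1+a)^{3/2}e^{-a/2}\le C\kappa\min(1,tm)\,\Delta\,\varphi(\Delta).$$
Differentiating the determinant gives $-t\Delta'\ge\frac14\min(1,tm)\Delta$. Now integrate with $\Delta$ as the variable. ∎

The next lemma treats large and small eigenvalues with different measures, and shows that their costs multiply.

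**Lemma 4** *Let $w$ be positive. Let $E$ be the orthogonal projection onto a sum of eigenspaces of $\Gamma=\Gamma(w)$ with nonzero eigenvalues. Let $\rho\ge0$ be its rank, and let $P$ be the product of the corresponding $\rho$ numbers $\sqrt{\lambda_j}$. Put*
$$w_1=Ew,\qquad w_2=w-w_1,\qquad\tau=|w_2|,\qquad\Gamma_2=(I-E)\Gamma.$$
*If $\|\Gamma_2\|\le\tau$, then, with $0^0=1$,*
$$W_{1/4}(w)\ge c^{\rho+1}e^{c\tau}\rho^{-\rho/2}P.$$

**Proof:** Evaluation at $0$ gives $W_{1/4}\ge3/4$. If $|w_1|<40$ then $P\le40^\rho$, and if $\tau<40$ then $e^{c\tau}\le C$. By (4), a part of norm below $40$ may therefore be discarded. So assume that each part is either absent or has norm at least $40$, and that at least one is present.

*The measure.* Put $h=\pi w_j/(2|w_j|^2)$, with $j=1$ if $w_1$ is present and $j=2$ otherwise. Then $\langle w,h\rangle=\pi/2$ and $|2h|\le1/4$. Let $\psi=\psi_1\otimes\psi_2$ on the ranges of $E$ and $I-E$. An absent part is given the point mass at $0$ and $\Sigma_j=0$.

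Let $\psi_1$ be the eightfold convolution of the uniform distribution on the ball of radius $1/32$. It is supported in $|x_1|\le1/4$. The Bessel function bound $|J_{\rho/2}|\le1$ gives
$$0\le\hat\psi_1(\eta)\le\min\bigl(1,(64\rho/|\eta|)^{4\rho}\bigr)\le C^\rho\bigl(1+|\eta|^2/\rho^2\bigr)^{-2\rho}=C^\rho\,\mathbb E\,e^{-\sigma^2|\eta|^2/2}.\tag{8}$$
Here $\sigma^2=2T/\rho^2$, and $T$ has the gamma distribution of shape $2\rho$. Put $\Sigma_1=\sigma^2E$.

Let $\psi_2$ be the centred Gaussian with covariance
$$\Sigma_2=\frac{\Gamma_2+w_2w_2^\top/\tau}{16\tau^2}.$$
Its trace is at most $1/8$ and its norm is at most $1/(8\tau)$. Gaussian concentration gives
$$\psi_2(|x_2|>1/2)\le e^{-\tau/12}.\tag{9}$$

Fix a neuron $F$ as above, and fix $\sigma$ and $t$. Let $\Delta_j,a_j$ be the quantities (7) for $\Sigma_j$, and let $\Delta,a$ be those for $\Sigma=\Sigma_1+\Sigma_2$. Then $a\ge\max(a_1,a_2)$ and $\Delta\le\Delta_1$.

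*The first part.* Suppose $w_1$ is present. The module map $G=(I+\sigma^2EL_t^\top L_tE)^{-1}$ preserves the range of $E$, and has determinant $\Delta_1^2$ there. Minimizing the quadratic in (7), then using (2) and the arithmetic-geometric mean inequality,
$$a_1=\sigma^2\langle w_1,Gw_1\rangle=\sigma^2\operatorname{tr}(GE\Gamma)\ge\rho\sigma^2(P\Delta_1)^{2/\rho}.\tag{10}$$

*The second part.* Suppose $w_2$ is present and $a_2\le\tau/64$. Let $g$ be the minimizer for $a_2$, and let $\xi=L_t^\top g$. The three terms of $a_2$ give
$$|g|^2\le\tau/64,\qquad|\Gamma_2^{1/2}(\xi-w)|^2\le\tau^3/4,\qquad\langle w_2,\xi\rangle\ge\tau^2/2.$$
Also $|\Gamma_2^{1/2}w|^2\le\tau^3$. So the module map $M=L_t\Gamma_2L_t^\top/\tau^2$ satisfies $\langle g,(I+M)g\rangle\le3\tau$. By Cauchy–Schwarz and (2),
$$\frac{\tau^4}4\le\langle L_tw_2,g\rangle^2\le3\tau\bigl\langle L_tw_2,(I+M)^{-1}L_tw_2\bigr\rangle=3\tau^3\operatorname{tr}\bigl(M(I+M)^{-1}\bigr).$$
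The eigenvalues $m_1\ge m_2\ge\dots$ of $M$ therefore satisfy $\sum m_j/(1+m_j)\ge\tau/12$.

The $j$th largest eigenvalue of $L_t\Sigma L_t^\top$ is at least that of $L_t\Sigma_1L_t^\top$, which has rank at most $\rho$. It is also at least $m_j/16$. Use the first bound for $j\le\rho$ and the second for $j>\rho$. Since $\log(1+m/16)\ge m/(16+16m)$, this proves
$$a_2\le\tau/64\quad\Longrightarrow\quad\Delta\le\Delta_1e^{\rho-\tau/384}.\tag{11}$$

*Integration over scales.* Suppose $w_1$ is present, and put $H(y)=\exp(-\rho\sigma^2(Py)^{2/\rho}/8)$. By (10) and (11),
$$e^{-a/4}\le H(\Delta_1)e^{-a_2/8}\le e^{-\tau/512}H(\Delta)+H\bigl(e^{\tau/384-\rho}\Delta\bigr).$$
This also holds when $w_2$ is absent and $\tau=0$. Moreover
$$\int_0^\infty H=\frac{(\rho/2)!}P\Bigl(\frac8{\rho\sigma^2}\Bigr)^{\rho/2}\le\frac{C^\rho}{\sigma^\rho P}.$$
Apply Lemma 3 with $\kappa=1+\sigma^{-2}$, and average over $\sigma$ using (8). Since $\mathbb E\,T^{-s}\le(C/\rho)^s$ for $0\le s\le3\rho/2$, the result is
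$$|\Lambda(F)|\le Be^{-\tau/512},\qquad B=C^{\rho+1}\rho^{\rho/2}/P.\tag{12}$$

If $w_1$ is absent, then $\rho=0$, $\Delta_1=1$ and $hh^\top\le(4\pi^2/\tau)\Sigma_2\le\Sigma_2$. By (11), Lemma 3 applies with $\varphi=e^{-\tau/256}+\mathbf 1_{(0,\,e^{-\tau/384}]}$, and again gives (12).

*Restriction to the ball.* Replace $\psi_2$ by a point mass at any $x_2$. The resulting functional has modulus at most $B$ on $F$. If $w_1$ is present, this is the computation above with $\Sigma_2=0$, because (6) involves only $|\hat\psi|$. Otherwise it follows from $|[F]_0|\le1$.

Let $\Lambda'$ be $\Lambda$ with the integral restricted to $|x_2|\le1/2$. By (9) and (12), $|\Lambda'(F)|\le2Be^{-\tau/512}$. The functional $\Lambda'$ has total variation at most one and is supported in the unit ball. Also
$$\Lambda(\cos\langle w,\cdot\rangle)=\tfrac12\bigl(1+\hat\psi(2w)\bigr)\ge\tfrac12,$$
so $|\Lambda'(\cos\langle w,\cdot\rangle)|\ge3/8$. A network of mass $W$ and error at most $1/4$ must therefore satisfy $2WBe^{-\tau/512}\ge1/8$. ∎

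## 6 The Approximation result

**Theorem 2** *There are absolute constants $c,C>0$ such that, for every $\mathcal A=\mathbb R_{p,q}$, every $N$, every $\omega\in\mathcal A^N$ and $0<\varepsilon\le1/4$,*
$$c\,D(c\,\omega)\le W_\varepsilon(\omega)\le\varepsilon^{-C}D(C\omega).$$

Throughout the proof, $N=1$ and $\omega=w$ is positive.

### 6.1 Proof of the lower bound

Assume $w\ne0$, the other case being trivial. Let $c_1\le1$ be the constant of Lemma 4, and put $R=4e^2/c_1^2$. Choose $k>0$ with
$$\sum_j\frac{\lambda_j}{k+\lambda_j}=k.$$
Let $E$ belong to the eigenvalues above $Rk$, and use the notation of Lemma 4. The choice of $k$ gives
$$\rho\le2k,\qquad\tau^2\le2Rk^2,\qquad k\le\rho+\tau^2/k.$$
In particular $\tau\ge k/2$ or $\rho\ge k/2$. The choice of $R$ gives
$$c_1^\rho\rho^{-\rho/2}P\ge e^\rho\,\Pi,\qquad\text{where }\Pi=\prod_{\lambda_j>Rk}\Bigl(1+\frac{\lambda_j}{Rk}\Bigr)^{1/2}.$$

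If $\tau\ge k/2$, apply Lemma 4 to $w_1+w_2/(2R)$. Its hypothesis holds because $Rk/(2R)^2\le\tau/(2R)$. Otherwise apply it to $w_1$. In both cases (4) gives
$$W_{1/4}(w)\ge c_1e^{c_2k}\,\Pi,\qquad c_2=c_1/(4R).$$
Now put $R'=2R/c_2$ and $\eta^2=c_2/(2R')$. Taking the value $\eta^2R'k$ in the infimum defining $D$,
$$D(\eta w)\le\exp\Bigl(\eta^2R'k+\frac{\tau^2}{2R'k}\Bigr)\Pi\le e^{c_2k}\,\Pi.\qquad∎$$

### 6.2 Proof of the upper bound

The plan is to approximate $\sin\langle w,x\rangle$ by Gaussians, to take the gradient, and to apply Lemma 2.

Fix $k\ge1$. Let $E$ belong to the eigenvalues above $k$, and define $\rho,P,w_1,w_2,\tau$ as in Lemma 4. Write $x=x_1+x_2$ with $x_1=Ex$, and put
$$m=k+\rho+\tau+1+\log(1/\varepsilon).$$
Replace $w_2$ by $w_2+\varepsilon(I-E)1$. This changes the wave by at most $\varepsilon$. Afterwards $|w_2|\le m$, and $L_w\ge\varepsilon$ on the range of $I-E$. If either range is zero, the corresponding factor below is $1$.

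*Large eigenvalues.* Put $u=\Gamma^{1/2}x_1$ and $b=\sqrt d\,E1$. Then $\langle w_1,x\rangle=\langle b,u\rangle$, and $|b|^2=\rho$ by (1). In the range of $E$ let $\mathcal E=\{v:|\Gamma^{-1/2}v|\le6\sqrt{m/k}\}$, and put
$$Q_1(u)=\Bigl(\frac e{2\pi}\Bigr)^{\rho/2}\int_{\mathcal E}e^{i\langle b,v\rangle}e^{-|u-v|^2/2}\,dv.$$
Integration over the whole range would give exactly $e^{i\langle b,u\rangle}$. For $|x_1|\le1$ and $v\notin\mathcal E$ one has $|u-v|\ge5\sqrt m$. The error in $Q_1$ and in its $u$-gradient is thus at most
$$e^{\rho/2}\,\mathbb E\bigl[(1+|g|)\mathbf 1_{|g|\ge5\sqrt m}\bigr]\le e^{-3m},$$
with $g$ standard Gaussian in $\mathbb R^\rho$. A ball of radius $r$ has volume at most $e^{\pi r^2}$ in every dimension. Hence $\operatorname{vol}\mathcal E\le e^{Cm}Pk^{-\rho/2}$.

*Small eigenvalues.* Write $w_2=4\gamma a$ with $|a|=1$, and put $s_\pm=e^{-|x_2\mp a|^2}\in[e^{-4},1]$. Then
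$$e^{i\langle w_2,x\rangle}=s_+^{i\gamma}s_-^{-i\gamma}.$$
The functions $s^{\pm i\gamma-1}$ are holomorphic and bounded by $e^{Cm}$ on the disc $|s-1|\le1-e^{-5}$. Take their Taylor polynomials at $1$, of degree a sufficiently large constant times $m$, and multiply each by $s$. The product is a polynomial in $s_+,s_-$ whose coefficients have total modulus at most $e^{Cm}$. It approximates $e^{i\langle w_2,x\rangle}$ and its gradient within $e^{-3m}$.

Each monomial is a Gaussian in $x_2$ times a constant at most one. So this polynomial has the form
$$Q_2(x_2)=\sum_j\kappa_je^{-t_j|x_2-p_j|^2/2},\qquad\sum_j|\kappa_j|\le e^{Cm},\qquad0<t_j\le Cm.$$

*The gradient.* Let $S=\operatorname{Im}(Q_1Q_2)$. Then
$$S(x)=\sum_j\int_{\mathcal E}\kappa_j(v)e^{-|z_{j,v}|^2/2}dv,\qquad z_{j,v}=Y_jx-v-\sqrt{t_j}\,p_j.$$
Here $Y_j=\Gamma^{1/2}E+\sqrt{t_j}(I-E)$ is a module map, the $\kappa_j(v)$ are real, and $\sum_j\sup_v|\kappa_j(v)|\le e^{Cm}$.

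The operator $L_w^{-1}\nabla$ sends $\sin\langle w,x\rangle$ to the scalar $\cos\langle w,x\rangle$. It acts as $d^{-1/2}\nabla_u$ on the first variable, and enlarges $\nabla_{x_2}$ by at most $1/\varepsilon$. Therefore the function
$$L_w^{-1}\nabla S=-\sum_j\int_{\mathcal E}\kappa_j(v)\,L_w^{-1}Y_j\;z_{j,v}\,e^{-|z_{j,v}|^2/2}\,dv$$
is within $Cme^{-3m}/\varepsilon\le C\varepsilon$ of $\cos\langle w,x\rangle$ on the ball. Each $L_w^{-1}Y_j$ is a module map of norm at most $e^{Cm}$. It is thus left multiplication by an element of modulus at most $e^{Cm}$.

Replace each $ze^{-|z|^2/2}$ using Lemma 2. Since $|z_{j,v}|\ge|u-v|$ and $m\ge\rho+1$, the further error is at most
$$e^{Cm-U/2}\int_{\mathbb R^\rho}(1+|v|/\sqrt m)^{-\rho-1}dv.$$
The last integral equals the volume of the ball of radius $\sqrt m$, so it is at most $e^{\pi m}$. Taking $U$ to be a large constant times $m$ makes the error at most $\varepsilon$. The mass is at most $e^{Cm}\operatorname{vol}\mathcal E$. After rescaling $\varepsilon$,
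$$W_\varepsilon(w)\le\varepsilon^{-C}e^{C_1(k+\rho+\tau)}\prod_{\lambda_j>k}(\lambda_j/k)^{1/2}.$$

Put $C_2=e^{2C_1}$. Then $e^{2C_1y}\le1+C_2y$ for $0\le y\le1$. Since $\tau\le k+\tau^2/k$ and $\tau^2=\sum_{\lambda_j\le k}\lambda_j$, it follows that
$$W_\varepsilon(w)\le\varepsilon^{-C}e^{2C_1k}\det(I+C_2\Gamma/k)^{1/2}.$$
With a larger $C$, the case $k=1$ implies the same bound for $k<1$. The infimum over $k$ is $\varepsilon^{-C}D(\sqrt{2C_1C_2}\,w)$. ∎

### 6.3 A fixed algebra

When the constants may depend on the algebra, the factor $\varepsilon^{-C}$ can be removed.

**Theorem 3** *For every $N$, every $\omega\in\mathcal A^N$ and $0<\varepsilon\le1/4$,*
$$c_d\det(I+\Gamma(\omega))^{1/2}\le W_\varepsilon(\omega)\le C_d\det(I+\Gamma(\omega))^{1/2}.$$
*The upper bound also holds for $\cos(\langle\omega,x\rangle+\vartheta)$, for every real $\vartheta$.*

**Proof:** The lower bound follows from Theorem 2, because $\inf_ke^k\min(1,c^2/k)^{d/2}>0$.

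For the upper bound take $w$ positive. Let $L_a$ be the spectral projection of $L_w$ for the eigenvalues at most $1$. Thus $a$ is an idempotent commuting with $w$. Put
$$y=a+w(1-a),\qquad b=wa+1-a,\qquad Z(t)=-i(1-a)+\int_0^tae^{-isw}ds.$$
Direct multiplication gives $yb=w$, $ya=a$ and $iZb+Z'a=1$.

Fix a smooth cut-off $\chi$, equal to one near the unit ball and supported in $|x|\le2$. Let
$$\Psi(z)=\chi(y^{-1}z)\,e^{i\vartheta+i\langle b,z\rangle}Z(\langle a,z\rangle).$$
For $z=yx$ with $|x|\le1$ it follows that
$$\sum_A(\partial_A\Psi)(z)\,e_A=e^{i\vartheta+i\langle w,x\rangle}.\tag{13}$$
Multiplication by $y^{-1}$, $a$, $b$ or $wa$ has norm at most one, and $|\langle a,z\rangle|\le2$ on the support of $\Psi$. So the derivatives of $\Psi$ of order at most $d+2$ are bounded by $C_d$. The support has volume at most $C_d\det L_y\le C_d\det(I+\Gamma)^{1/2}$.

Away from the origin, the Fourier transform of $[z]_A/|z|$ is a nonzero constant times $i[\xi]_A|\xi|^{-d-1}$. Let $\kappa$ be the corresponding multiple of $(-\nabla^2)^{(d+1)/2}\Psi$. The second-difference formula for $(-\nabla^2)^{1/2}$ shows that $\kappa$ is bounded, that $\int\kappa=0$, and that $\|\kappa\|_1\le C_d\det(I+\Gamma)^{1/2}$. Then
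$$\sum_A(\partial_A\Psi)(z)\,e_A=\int\kappa(v)\frac{z-v}{|z-v|}\,dv.$$
Indeed, the difference of the two sides vanishes at infinity and has Fourier transform supported at the origin.

Since $\kappa\in L^1\cap L^\infty$, the right side is the uniform limit of $\int\kappa(v)f(s(z-v))\,dv$ as $s\to\infty$. Substitute $z=yx$, use (13), and take real parts with respect to $i$. ∎

### 6.4 Consequences

**Corollary 1** *For $N=1$, $\tau\ge0$ and $0<\varepsilon\le1/4$,*
$$c(1+c\tau/d)^d\le W_\varepsilon\bigl(\cos(\tau[x]_0)\bigr)\le\varepsilon^{-C}(1+C\tau/d)^d.$$
*For $\varepsilon$ below an absolute constant,*
$$W_\varepsilon\bigl(\max([x]_0,0)\bigr)\ge c\,\varepsilon\Bigl(1+\frac c{d\sqrt\varepsilon}\Bigr)^d.$$
*In particular, for large $n$, approximating this one real neuron within $d^{-2}$ requires mass at least $\exp(c\,2^n)$.*

**Proof:** The first statement is Theorem 2 with Lemma 1.

For $\tau\ge1$ and $|t|\le1/3$, Taylor's formula gives $\cos\tau t=\int\max(t-s,0)\,d\zeta(s)$. Here $\zeta$ is a signed measure on $[-2/3,1/3]$ of variation at most $C\tau^2$, with atoms at $-2/3$ and $-1/3$ supplying the affine part.

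Suppose $\Phi$ has mass $W$ and error $\varepsilon$ for the neuron. Then $\int\Phi(x/3-s)\,d\zeta(s)$ has mass at most $C\tau^2W$, and error at most $C\tau^2\varepsilon$ for $\cos(\tau[x]_0/3)$. Choose $\tau$ so that $C\tau^2\varepsilon=1/8$, and apply the first statement. ∎

**Corollary 2** *Suppose $F:\mathcal A^N\to\mathcal A$ has components $[F(x)]_A=\int e^{i\langle\omega,x\rangle}d\mu_A(\omega)$, with*
$$C_F=\sum_A\int\det(I+\Gamma(\omega))^{1/2}\,d|\mu_A|(\omega)<\infty.$$
*Then for every probability measure on the unit ball and every $K$, some network with $K$ neurons and mass at most $C_dC_F$ has $L^2$ error at most $C_dC_F/\sqrt K$.*

*If this statement, including the bound on the mass, holds with an even weight $V(\omega)$ in place of $\det(I+\Gamma)^{1/2}$, then $V$ is at least a positive constant times $\det(I+\Gamma)^{1/2}$.*

**Proof:** By Theorem 3, $F$ lies in the closed convex hull of the neurons with $|\alpha|\le C_dC_F$. Each of them is bounded by $\sqrt d\,|\alpha|$. Maurey's lemma [Bar93, Lemma 1] says that in a Hilbert space, a point of the closed convex hull of a set bounded by $b$ has distance at most $b/\sqrt K$ from the convex combinations of $K$ of its elements. This gives the first part.

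For the second part take $F=\cos\langle\omega,\cdot\rangle$. The networks of mass at most $C_dV(\omega)$ form a convex set, and $F$ is in its $L^2$ closure for every probability measure on the ball. So no finite vector measure strictly separates $F$ from this set. By the Hahn–Banach theorem $F$ is in its uniform closure, and Theorem 3 applies. ∎

The weight in Corollary 2 has order $1+|\omega|$ over the real numbers, as in [Bar93]. It has order $(1+|\omega|)^2$ over the complex numbers and $(1+|\omega|)^4$ over the quaternions. In algebras with zero divisors its growth depends on the direction, and has degree $\dim(\omega\mathcal A)$ along the ray through $\omega$.

## 7 Conclusion and further work

For plane waves on the unit ball, Theorems 2 and 3 show how far the density theorem of [Src] can be made quantitative in terms of output weights. The determinant is a necessary cost at every width, and it is also sufficient. A coordinate wave of frequency $d$ needs mass $O(d)$ in a real network, but $e^{\Omega(d)}$ in a Clifford network. With polynomially bounded output weights this forces exponential width. By Theorem 1(b), some restriction on the weights is needed for that conclusion.

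The lower bounds use no property of $f$ other than (5). They therefore also hold for $z/\sqrt{1+|z|^2}$, where $\nu=(2\pi t)^{-1/2}e^{-t/2}$. They hold for the activation $z\tanh|z|/|z|$ of [Hir92] as well. There $\nu=\sum_{j\ge0}e^{-t\pi^2(j+1/2)^2/2}$, which satisfies (5) by Poisson summation.

The best constants inside $D$, and the exact joint dependence on $\varepsilon$ and $d$, are not determined here. Networks with more than one hidden layer are not covered.
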